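# A sharp gradient error threshold for the global and R-linear convergence of the hybrid HS and PRP method

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zhou proved that a hybrid HS and PRP conjugate gradient method converges globally and R-linearly when gradients are exact. We show that both conclusions hold, without restarts, under arbitrary relative gradient errors of size at most $\sigma<1/\sqrt5$. Global convergence requires a continuously differentiable function, a bounded level set and summable errors in the function values. R-linear convergence also requires a Lipschitz gradient, a Polyak–Łojasiewicz inequality and geometrically decaying errors in the function values. The constant $1/\sqrt5$ is sharp in every dimension $n\ge2$. With the same line search, it cannot be exceeded by any direction rule that reduces to PRP when each computed gradient is orthogonal to the preceding direction. We also find the sharp limiting accuracy under absolute gradient errors and the threshold for a damped version of the method.

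**1. Introduction.** We consider the problem

$$\min f(x),\quad x\in R^n, \tag{1.1}$$

where $f$ is continuously differentiable with gradient $g$. A conjugate gradient method generates $x_{k+1}=x_k+\alpha_kd_k$ and builds $d_k$ from $d_{k-1}$ and computed values of $g_k=g(x_k)$. We denote the computed value by $v_k$ and put $y_{k-1}=v_k-v_{k-1}$. The Hestenes–Stiefel (HS) method [10] and the Polak–Ribière–Polyak (PRP) method [15, 16] take $d_0=-v_0$ and $d_k=-v_k+\beta_kd_{k-1}$, with

$$\beta_k^{HS}=\frac{v_k^Ty_{k-1}}{d_{k-1}^Ty_{k-1}},\qquad \beta_k^{PRP}=\frac{v_k^Ty_{k-1}}{\|v_{k-1}\|^2}.$$

Zhang, Zhou and Li [19, 20] introduced three-term versions of these methods, and Zhou [21] combined them. The resulting hybrid direction is the case $\kappa=1$ of

$$d_k=-v_k+\frac{(v_k^Ty_{k-1})\,d_{k-1}-(v_k^Td_{k-1})\,y_{k-1}}{\max\{d_{k-1}^Ty_{k-1},\ \kappa\|v_{k-1}\|^2\}}. \tag{1.2}$$

We allow any damping parameter $\kappa\ge1$.

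For exact gradients, a bounded level set and Lipschitz continuous $g$, Zhou proved that $g_k\to0$, and that convergence to a minimizer with positive definite Hessian is R-linear [21, Theorems 2.1 and 2.2]. For summable errors in the gradients and function values, the conclusion is $\liminf\|g_k\|=0$, with no rate [21, Theorem 3.1].

Other work on conjugate gradient methods includes complexity bounds for a restarted method [4] and worst-case rates for PRP with exact line search [5]. Convergence without a Lipschitz gradient is proved in [14] for a modified method, and R-linear convergence is proved in [11] for a spectral method applied to nonsmooth strongly convex problems.

Errors that do not vanish are well understood for gradient methods. Steepest descent converges linearly on smooth strongly convex functions under any relative error bound below 1 [6, 17]. Nonconvex problems are treated in [1, 12, 13], and trust region methods in [3]. The closest result we know for conjugate gradient methods is that of Berahas, O'Neill and Royer [2], who handle noise by restarting whenever the direction fails a test. To our knowledge, the admissible size of persistent gradient errors has not been determined for any HS or PRP type method without restarts.

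The usual analysis of these methods uses the fact that a short step makes $y_k$ small, so that the next direction is pulled back toward steepest descent. This is Property (*) of Gilbert and Nocedal [8]. With persistent errors, $y_k$ can be comparable to $g_k$ even after a zero step, and $d_k$ need not be a descent direction.

We study errors of the form

$$\|v_k-g_k\|\le\sigma\|g_k\|+\nu_k,\qquad \sigma,\nu_k\ge0, \tag{1.3}$$

which are otherwise arbitrary. Put

$$\sigma_\kappa=\frac{\kappa}{\sqrt{\kappa^2+4}}.$$

For Zhou's method this number is $1/\sqrt5\approx0.447$. We keep the line search, the bounded level set and the summable function value errors of [21], and prove the following.

* If $\sigma<\sigma_\kappa$, then $\limsup\|g_k\|\le(\sigma_\kappa-\sigma)^{-1}\limsup\nu_k$. No Lipschitz condition is needed.
* Suppose also that $\nu_k=0$ and $g$ is Lipschitz continuous. Then $\min_{k\le N}\|g_k\|^2=O(1/N)$. Convergence is R-linear if a Polyak–Łojasiewicz inequality holds and the function value errors decay geometrically.
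* For $n\ge2$, the threshold and the factor $(\sigma_\kappa-\sigma)^{-1}$ are sharp. Above the threshold the method can fail on a multiple of $\|x\|^2$. It can also fail at the threshold when the line search parameter $\delta$ is less than 1.

Since $\sigma_\kappa\to1$ as $\kappa\to\infty$, every relative error bound below 1 is covered by a suitable $\kappa$. The proofs replace Property (*) by a weighted tangent of the angle between $-d_k$ and $v_k$, which contracts whenever the step is short.

Section 2 states the algorithm and proves global convergence, and Section 3 gives the rates. Section 4 contains the counterexamples, and Section 5 treats nonsmooth convex problems.

**2. Inexact algorithm and its global convergence.** Let $f^a(x,\epsilon)$ denote a computed value with $|f^a(x,\epsilon)-f(x)|\le\epsilon$.

***Algorithm* 2.1.**

***Step* 0.** Choose $x_0\in R^n$, $\kappa\ge1$, $\delta>0$, $\rho,\rho_1\in(0,1)$, and numbers $\epsilon_k\ge0$ with $E=\sum_k\epsilon_k<\infty$. Set $k=0$.

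***Step* 1.** Obtain $v_k$. If $k=0$ or $v_{k-1}=0$, set $d_k=-v_k$. Otherwise define $d_k$ by (1.2).

***Step* 2.** If $v_k\ne0$, put $\gamma_k=|v_k^Td_k|/\|d_k\|^2$ and let $\alpha_k$ be the largest $\alpha\in\{\gamma_k\rho^j:j=0,1,\dots\}$ such that

$$f^a(x_k+\alpha d_k,\rho_1\epsilon_k)\le f^a(x_k,\epsilon_k)-\delta\|\alpha d_k\|^2+2\epsilon_k. \tag{2.1}$$

If $v_k=0$ or no such $\alpha$ exists, set $\alpha_k=0$.

***Step* 3.** Set $s_k=\alpha_kd_k$ and $x_{k+1}=x_k+s_k$. Increase $k$ by one and return to Step 1.

For $\kappa=1$ this scheme contains both the exact and the inexact algorithm of [21]. The trial step $\gamma_k$ and the quadratic decrease test are of the kind used by Grippo and Lucidi [9]. If $\epsilon_k>0$, continuity of $f$ shows that (2.1) holds for all small $\alpha$, so the search is finite. The convention for an unsuccessful search only serves to include the idealized case $\epsilon_k=0$.

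**Assumption 2.1.** *The function $f$ is continuously differentiable on $R^n$, and $\Omega=\{x:f(x)\le f(x_0)+(3+\rho_1)E\}$ is bounded.*

As in [21], (2.1) gives

$$f(x_{k+1})\le f(x_k)-\delta\|s_k\|^2+(3+\rho_1)\epsilon_k. \tag{2.2}$$

Hence $x_k\in\Omega$ for all $k$, and

$$\delta\sum_{k=0}^\infty\|s_k\|^2\le f(x_0)-\min f+4E. \tag{2.3}$$

In the other direction, a trial step satisfies (2.1) whenever

$$f(x_k+\alpha d_k)\le f(x_k)-\delta\|\alpha d_k\|^2. \tag{2.4}$$

The fraction in (1.2) is orthogonal to $v_k$, so $v_k^Td_k=-\|v_k\|^2$. For $v_k\neq0$, let $\chi_k\in[0,\pi/2)$ be the angle between $-d_k$ and $v_k$, and put $t_k=\tan\chi_k$. Then

$$\|d_k\|=\frac{\|v_k\|}{\cos\chi_k},\qquad \|d_k+v_k\|=t_k\|v_k\|,\qquad \|s_k\|\le\gamma_k\|d_k\|=\|v_k\|\cos\chi_k. \tag{2.5}$$

The matrix $dy^T-yd^T$ has spectral norm $(\|d\|^2\|y\|^2-(d^Ty)^2)^{1/2}\le\|d\|\|y\|$. Therefore, if $v_k$ and $v_{k+1}$ are nonzero,

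$$t_{k+1}\le\frac{\|y_k\|}{\kappa\|v_k\|\cos\chi_k}. \tag{2.6}$$

Define $\omega(h)=\sup\{\|g(z)-g(x)\|:x\in\Omega,\ \|z-x\|\le h\}$. Since $\Omega$ is compact, $\omega(h)\to0$ as $h\to0$.

**Lemma 2.1.** *Let Assumption 2.1 hold, let $v_k\ne0$, and put $\Delta_k=\omega(\|s_k\|/\rho)+(1+\delta)\|s_k\|/\rho$. Then*

$$\|s_k\|\le\Delta_k,\quad \|g_{k+1}-g_k\|\le\Delta_k,\quad\text{and}\quad -g_k^Td_k\le\Delta_k\|d_k\|\ \text{ if }\alpha_k\ne\gamma_k. \tag{2.7}$$

***Proof.*** The first two inequalities are immediate. Put $u=d_k/\|d_k\|$. A rejected trial step of length $h$ violates (2.4), so

$$-\delta h^2<f(x_k+hu)-f(x_k)\le h\big(g_k^Tu+\omega(h)\big).$$

Thus $-g_k^Tu\le\omega(h)+\delta h$. If $0<\alpha_k<\gamma_k$, take $h=\|s_k\|/\rho$. If $\alpha_k=0$, let $h\to0$ through the rejected lengths. Lemma 2.1 is proved.

The threshold comes from the next inequality. Write

$$m(\sigma)=\frac{2\sigma}{\sqrt{1-\sigma^2}},\qquad0\le\sigma<1.$$

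This function is increasing, and $m(\sigma_\kappa)=\kappa$.

**Lemma 2.2.** *Let $\|e\|=1$, $\|v-e\|\le\sigma$ and $\|w-e\|\le\sigma$, where $\sigma<1$. Then*

$$\|v-w\|^2\le m(\sigma)^2\,(e^Tv)(e^Tw).$$

***Proof.*** Write $v=pe+v'$ and $w=qe+w'$ with $v',w'\perp e$, and put $c=1-\sigma^2$. Then $p,q>0$ and

$$\|v'\|^2\le2p-p^2-c,\qquad \|w'\|^2\le2q-q^2-c.$$

By the Cauchy–Schwarz inequality,

$$\begin{aligned}\|v-w\|^2&\le(p-q)^2+(p+q)\Big(\frac{\|v'\|^2}{p}+\frac{\|w'\|^2}{q}\Big)\\&\le-4pq+4(p+q)-\frac{c(p+q)^2}{pq}.\end{aligned}$$

For every real $S$ we have $4S-cS^2/(pq)\le4pq/c$. Hence $\|v-w\|^2\le4pq(1-c)/c=m(\sigma)^2pq$. Lemma 2.2 is proved.

Suppose that $g_k\ne0$ and $\|v_k-g_k\|\le\sigma\|g_k\|$ with $\sigma<1$. Put $b=1-\sigma$, let $\varphi_k$ be the angle between $v_k$ and $g_k$, and define

$$p_k=\frac{g_k^Tv_k}{\|g_k\|^2},\qquad T_k=\frac{t_k}{\sqrt{p_k}}.$$

We have

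$$b\le p_k\le\frac{\|v_k\|}{\|g_k\|}\le2,\qquad \cos\varphi_k\ge\sqrt{1-\sigma^2}\ge b,\qquad \|v_k\|\cos\varphi_k=p_k\|g_k\|. \tag{2.8}$$

A step can be short either because the first trial step is short or because $d_k$ gives little descent. The next lemma shows that $T_k$ contracts in both cases.

**Lemma 2.3.** *Let $0\le\sigma<\sigma_\kappa$. There are $\eta\in(0,1)$ and $r\in[1/2,1)$, depending only on $\sigma$ and $\kappa$, with the following property. Suppose that $g_k\ne0$, that $\|v_j-g_j\|\le\sigma\|g_j\|$ for $j=k,k+1$, and that (2.7) holds for some number $\Delta_k\le\eta\|g_k\|$. Then*

$$T_k\ge b/3\qquad\text{and}\qquad T_{k+1}\le rT_k.$$

***Proof.*** Take $\eta\le b^2/4$. Then $g_{k+1}\ne0$ and $\sigma+2\eta<1$.

If $\alpha_k=\gamma_k$, then $\cos\chi_k=\|s_k\|/\|v_k\|\le\eta/b$, and so $\sin\chi_k\ge1-\eta/b$.

If $\alpha_k\ne\gamma_k$, then by (2.7) the angle between $-d_k$ and $g_k$ is at least $\arccos\eta\ge\pi/2-2\eta$. The triangle inequality for angles gives $\chi_k\ge\pi/2-\varphi_k-2\eta$, and so $\sin\chi_k\ge\cos\varphi_k-2\eta$.

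Since $\cos\varphi_k\ge b$, in both cases

$$\sin\chi_k\ge(1-2\eta/b^2)\cos\varphi_k\ge b/2. \tag{2.9}$$

It follows that $T_k\ge b/(2\sqrt2)\ge b/3$.

Next, both $v_k$ and $v_{k+1}$ lie within distance $(\sigma+2\eta)\|g_k\|$ of $g_k$. By (2.8), $\|v_{k+1}\|\le p_{k+1}\|g_{k+1}\|/b$. Hence

$$g_k^Tv_{k+1}\le p_{k+1}\|g_{k+1}\|^2+\eta\|g_k\|\|v_{k+1}\|\le(1+2\eta/b)^2p_{k+1}\|g_k\|^2.$$

Applying Lemma 2.2 to $g_k,v_k,v_{k+1}$, each divided by $\|g_k\|$, we obtain

$$\|y_k\|\le m(\sigma+2\eta)(1+2\eta/b)\sqrt{p_kp_{k+1}}\,\|g_k\|.$$

On the other hand, (2.6), (2.8) and (2.9) give

$$t_{k+1}\le\frac{t_k\|y_k\|}{\kappa\|v_k\|\sin\chi_k}\le\frac{t_k\|y_k\|}{\kappa(1-2\eta/b^2)\,p_k\|g_k\|}.$$

Combining the last two inequalities yields

$$T_{k+1}\le\frac{m(\sigma+2\eta)}{\kappa}\cdot\frac{1+2\eta/b}{1-2\eta/b^2}\,T_k.$$

As $\eta\to0$, the coefficient tends to $m(\sigma)/\kappa<1$. Fix $\eta$ so that it is below 1, and let $r$ be the larger of this coefficient and $1/2$. Lemma 2.3 is proved.

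**Theorem 2.1.** *Let Assumption 2.1 hold and let $\{x_k\}$ be generated by Algorithm 2.1. Suppose that (1.3) holds with $\sigma<\sigma_\kappa$ and $\nu=\limsup\nu_k<\infty$. Then*

$$\limsup_{k\to\infty}\|g_k\|\le\frac{\nu}{\sigma_\kappa-\sigma}. \tag{2.10}$$

*In particular, $g_k\to0$ if $\nu_k\to0$.*

***Proof.*** Suppose that (2.10) fails. Choose $A$, $A'$ and $\sigma'$ with

$$\frac{\nu}{\sigma_\kappa-\sigma}<A<A'<\limsup\|g_k\|,\qquad \sigma+\frac\nu A<\sigma'<\sigma_\kappa.$$

For large $j$, the inequality $\|g_j\|\ge A$ implies $\|v_j-g_j\|\le\sigma'\|g_j\|$. By (2.3), $s_j\to0$, so the numbers $\Delta_j$ of Lemma 2.1 tend to zero. Thus Lemma 2.3, with $\sigma'$ in place of $\sigma$ and $b=1-\sigma'$, applies at every large $j$ for which $\|g_j\|\ge A$ and $\|g_{j+1}\|\ge A$.

Let $k$ be large, and suppose that $\|g_j\|\ge A$ for $k\le j\le l$. Then

$$T_j\ge\frac b3\,r^{-(l-1-j)},\qquad k\le j<l. \tag{2.11}$$

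For fixed $k$, this cannot hold for arbitrarily large $l$. Hence $\|g_j\|<A$ infinitely often.

Since $g$ is bounded on $\Omega$, (2.5), (2.8) and (2.11) also give

$$\|s_j\|\le\|v_j\|/t_j\le Cr^{l-1-j},\qquad k\le j<l,$$

with $C$ independent of $j$, $k$ and $l$. Therefore

$$\|x_l-x_k\|\le h_k:=\sum_{i=0}^\infty\min\Big\{Cr^i,\ \sup_{j\ge k}\|s_j\|\Big\}.$$

By dominated convergence, $h_k\to0$.

The gradient norm is infinitely often below $A$ and infinitely often above $A'$. We can therefore choose such intervals $[k,l]$, with $k$ arbitrarily large, for which $\|g_{k-1}\|<A$ and $\|g_l\|>A'$. For these,

$$A'-A<\|g_l-g_{k-1}\|\le\omega(h_k+\|s_{k-1}\|)\to0,$$

a contradiction. Theorem 2.1 is proved.

***Remark* 2.1.** For $\kappa=1$ and $\sigma=0$, Theorem 2.1 contains Theorems 2.1 and 3.1 of [21] without their Lipschitz assumption. In the latter it also replaces $\liminf$ by $\lim$, and the gradient errors need not be summable.

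**3. Complexity and R-linear convergence.** We now restore the Lipschitz condition and consider purely relative errors.

**Assumption 3.1.** (i) *Assumption 2.1 holds, and $g$ is Lipschitz continuous with constant $L$ on an open set $U\supset\Omega$.*

(ii) *There is $\sigma<\sigma_\kappa$ such that $\|v_k-g_k\|\le\sigma\|g_k\|$ for all $k$.*

Under this assumption, $g_k=0$ implies $v_k=0$, and the iterates are constant from then on. Put

$$\Lambda=\frac{1+L+\delta}{\rho},\qquad \ell_k=\frac{\Lambda\|s_k\|}{\|g_k\|}\quad(g_k\ne0).$$

A single $\ell_k$ may be tiny. The next lemma bounds these numbers from below on average.

**Lemma 3.1.** *Let Assumption 3.1 hold. There are constants $c=c(\sigma,\kappa)>0$ and $M=M(\sigma,\kappa,\Lambda)$ such that, whenever $g_0,\dots,g_N$ are nonzero,*

$$\sum_{j=0}^{N-1}\ell_j^2\ge cN,\qquad \sum_{j=k}^{N-1}\ell_j^2\ge c(N-k)-M\quad(0\le k\le N). \tag{3.1}$$

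***Proof.*** We first check (2.7) with $\Delta_k=\Lambda\|s_k\|$. Only its last inequality needs an argument. Put $u=d_k/\|d_k\|$ and $\bar h=-g_k^Tu/(L+\delta)$. We may assume $\bar h>0$. If $0\le h\le\bar h$ and the segment $[x_k,x_k+hu]$ lies in $U$, then

$$f(x_k+hu)\le f(x_k)+hg_k^Tu+\tfrac12Lh^2\le f(x_k)-\delta h^2,$$

so its endpoint lies in $\Omega$. Since $\Omega$ is closed and $U$ is open, the segment stays in $U$ for all $h\le\bar h$. Thus every trial step of length at most $\bar h$ satisfies (2.4). If $\alpha_k\ne\gamma_k$, it follows that $\|s_k\|/\rho>\bar h$, as required.

Take $\eta$ and $r$ from Lemma 2.3, and set

$$a=\log(1/r),\qquad \Phi_k=\log\max\{1,6T_k/b\}.$$

Then $\Phi_k\ge0$ and $\Phi_0=0$.

If $\ell_k\le\eta$, Lemma 2.3 gives $6T_k/b\ge2$ and $T_{k+1}\le rT_k$. Since $r\ge1/2$, we get $\Phi_{k+1}\le\Phi_k-a$.

Suppose that $\ell_k>\eta$. From (2.6), (2.8) and $\|g_{k+1}\|\le(1+\ell_k)\|g_k\|$,

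$$t_{k+1}\le(1+t_k)\Big(1+\frac{\|v_{k+1}\|}{\|v_k\|}\Big)\le\frac3b(1+t_k)(1+\ell_k).$$

Since $T_{k+1}\le t_{k+1}/b$ and $t_k\le e^{\Phi_k}$, this gives

$$e^{\Phi_{k+1}}\le18b^{-3}(1+t_k)(1+\ell_k)\le36b^{-3}(1+\ell_k)e^{\Phi_k}. \tag{3.2}$$

With $B=\eta^{-2}\big(1+a+\log(36b^{-3})\big)$, we conclude that in both cases

$$\Phi_{k+1}\le\Phi_k-a+B\ell_k^2. \tag{3.3}$$

When $\ell_k>\eta$, (2.5) and (2.8) also give $t_k\le\|v_k\|/\|s_k\|\le2\Lambda/\eta$ and $\ell_k\le2\Lambda$. The first inequality in (3.2) then bounds $\Phi_{k+1}$ by a constant $\bar\Phi(\sigma,\kappa,\Lambda)$. At all other steps $\Phi$ decreases, so $\Phi_k\le\bar\Phi$ for every $k\le N$.

Summing (3.3) gives (3.1) with $c=a/B$ and $M=\bar\Phi/B$. Lemma 3.1 is proved.

**Theorem 3.1.** *Let Assumption 3.1 hold, let $\{x_k\}$ be generated by Algorithm 2.1, and let $c$ and $M$ be as in Lemma 3.1.*

(i) *For every $N\ge1$,*

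$$\min_{0\le k\le N}\|g_k\|^2\le\frac{\Lambda^2\big(f(x_0)-\min f+4E\big)}{c\,\delta N}.$$

(ii) *Suppose that there are $\mu>0$, $f^*\in R$ and $k_0\ge0$ such that the Polyak–Łojasiewicz inequality*

$$0\le2\mu\big(f(x_k)-f^*\big)\le\|g_k\|^2 \tag{3.4}$$

*holds for $k\ge k_0$. Put $q=\exp(-2c\mu\delta/\Lambda^2)$ and $C=\exp(2M\mu\delta/\Lambda^2)$. Then, for $N\ge k_0$,*

$$f(x_N)-f^*\le Cq^{N-k_0}\big(f(x_{k_0})-f^*\big)+4C\sum_{k=k_0}^{N-1}q^{N-1-k}\epsilon_k. \tag{3.5}$$

*If $k_0=0$, the first factor $C$ can be omitted. If $\epsilon_k=O(\theta^k)$ for some $\theta\in(0,1)$, then $f(x_k)\to f^*$ R-linearly, and $x_k$ converges R-linearly to a stationary point.*

***Proof.*** Both estimates are trivial if some $g_k$ with $k\le N$ vanishes, so assume that none does. By (3.1),

$$cN\min_{k\le N}\|g_k\|^2\le\Lambda^2\sum_{k<N}\|s_k\|^2,$$

and (i) follows from (2.3).

For (ii), write $D_k=f(x_k)-f^*$. For $k_0\le k<N$, (2.2) and (3.4) give

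$$D_{k+1}\le\Big(1-\frac{2\mu\delta\ell_k^2}{\Lambda^2}\Big)D_k+4\epsilon_k\le\exp\Big(-\frac{2\mu\delta\ell_k^2}{\Lambda^2}\Big)D_k+4\epsilon_k.$$

Iterating and using (3.1), we obtain (3.5) and the statement for $k_0=0$.

If $\epsilon_k=O(\theta^k)$, then $D_k\to0$ R-linearly by (3.5). Since $\delta\|s_k\|^2\le D_k+4\epsilon_k$, so do $\|s_k\|$ and $\sum_{j\ge k}\|s_j\|$. Hence $x_k$ converges R-linearly, and its limit is stationary by Theorem 2.1. Theorem 3.1 is proved.

For fixed $\sigma$, $\kappa$ and $\rho$, the choice $\delta=L\ge1$ makes $\log(1/q)$ of order $\mu/L$, as for steepest descent. The next corollary extends [21, Theorem 2.2], which concerns $\kappa=1$, $\sigma=0$ and $\epsilon_k=0$.

***Corollary* 3.1.** *Let Assumption 3.1 hold and let $\epsilon_k=O(\theta^k)$ with $\theta\in(0,1)$. Suppose that $\{x_k\}$ has an accumulation point $x^*$ near which $f$ is twice continuously differentiable, and that $\nabla^2f(x^*)$ is positive definite. Then $x_k\to x^*$ R-linearly.*

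***Proof.*** All accumulation points are stationary by Theorem 2.1. They form a connected set, because $\{x_k\}$ is bounded and $s_k\to0$. As $x^*$ is an isolated stationary point, $x_k\to x^*$. Strong convexity near $x^*$ gives (3.4) with $f^*=f(x^*)$ for large $k$, so Theorem 3.1 applies. Corollary 3.1 is proved.

***Remark* 3.1.** The error may instead be measured against the computed gradient, as in [3]. Expanding squares shows that

$$\|v_k-g_k\|\le\sigma\|v_k\|\iff\|v_k-\tilde g_k\|\le\sigma\|\tilde g_k\|,\qquad\text{where }\tilde g_k=\frac{g_k}{1-\sigma^2}.$$

Dividing $f$, its computed values, $\delta$ and $\epsilon_k$ by $1-\sigma^2$ changes neither the iterates nor $\Omega$. Hence, for $\sigma<\sigma_\kappa$, we still have $g_k\to0$ under this error condition, and Theorem 3.1 holds with rescaled constants.

**4. Sharpness of the threshold.** The examples are planar, and we identify $R^2$ with the complex numbers. For $v_k\ne0$, write $d_k=-(1+i\tau_k)v_k$ with $\tau_k$ real, so that $|\tau_k|=t_k$ and $\tau_0=0$. In this notation

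$$d^Ty=\operatorname{Re}(\bar dy),\qquad (v^Ty)d-(v^Td)y=-iv\operatorname{Im}(\bar dy).$$

Thus (1.2) becomes

$$\tau_{k+1}=\frac{-\operatorname{Im}w_k}{\max\{\kappa,-\operatorname{Re}w_k\}},\qquad w_k=(1-i\tau_k)\Big(\frac{v_{k+1}}{v_k}-1\Big). \tag{4.1}$$

We shall also use the identity

$$\frac{(R-1)^2}{R}=m(\sigma)^2\qquad\text{for }R=\frac{1+\sigma}{1-\sigma}. \tag{4.2}$$

**Theorem 4.1.** *Let $n\ge2$, $\sigma_\kappa<\sigma<1$ and $\vartheta\in(0,1)$. For all sufficiently small $\mu>0$, the function $f(x)=\frac\mu2\|x\|^2$ has the following property. For every $x_0\ne0$ and every choice of the line search parameters, there are vectors $v_k$ with $\|v_k-g_k\|=\sigma\|g_k\|$ for which Algorithm 2.1 gives*

$$\|g_k-g_0\|\le\vartheta\|g_0\|\qquad\text{for all }k.$$

***Proof.*** We work in a two-dimensional subspace containing $x_0$. Set $v_k=c_kg_k$, where

$$c_0=1+i\sigma,\qquad c_k=1+(-1)^k\sigma\quad(k\ge1).$$

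Take $\mu<1/2$. Since $g_{k+1}=g_k+\mu s_k$, (2.5) gives

$$g_{k+1}=(1+\zeta_k)g_k\neq0,\qquad |\zeta_k|\le\frac{2\mu}{\sqrt{1+\tau_k^2}}. \tag{4.3}$$

Consequently,

$$w_k=(1-i\tau_k)(c_{k+1}/c_k-1)+O(\mu).$$

Here and below in this proof, the implied constants depend only on $\sigma$ and $\kappa$.

The ratio $c_1/c_0$ has positive real part and nonzero imaginary part, and $\tau_0=0$. The later ratios alternate between $R$ and $1/R$. Hence, for small $\mu$, we have $-\operatorname{Re}w_k\le1\le\kappa$ for every $k$. By (4.1),

$$\kappa\tau_1=-\operatorname{Im}(c_1/c_0)+O(\mu),\qquad \kappa\tau_{k+1}=(R^{\pm1}-1)\tau_k+O(\mu)\quad(k\ge1).$$

So $t_1$ and $t_2$ stay bounded away from zero as $\mu\to0$. By (4.2),

$$t_{k+2}\ge Qt_k-O(\mu)\quad(k\ge1),\qquad\text{where }Q=m(\sigma)^2/\kappa^2>1.$$

For small $\mu$, induction gives $t_{k+2}\ge\frac12(1+Q)t_k$ for all $k\ge1$. Then $\sum_k|\zeta_k|=O(\mu)$ by (4.3), and

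$$|g_k/g_0-1|\le\exp\Big(\sum_j|\zeta_j|\Big)-1\le\vartheta$$

once $\mu$ is small enough. Theorem 4.1 is proved.

***Corollary* 4.1.** *For $n\ge2$, $\sigma<\sigma_\kappa$ and $\nu>0$, the bound (2.10) cannot be lowered, even for strongly convex quadratic functions.*

***Proof.*** Apply Theorem 4.1 with $\sigma'\in(\sigma_\kappa,1)$, and choose $x_0$ so that $(1+\vartheta)\|g_0\|=\nu/(\sigma'-\sigma)$. Then (1.3) holds with $\nu_k=\nu$, while

$$\|g_k\|\ge\frac{1-\vartheta}{1+\vartheta}\cdot\frac{\nu}{\sigma'-\sigma}\qquad\text{for all }k.$$

Let $\sigma'\downarrow\sigma_\kappa$ and $\vartheta\downarrow0$. Corollary 4.1 is proved.

At the threshold itself we have $Q=1$. A small variation in the true gradient then makes $t_k$ grow linearly, which still suffices for failure.

**Theorem 4.2.** *Let $n\ge2$, $\sigma=\sigma_\kappa$ and $0<\delta<1$. There are a coercive function with globally Lipschitz gradient, a point $x_0$, and vectors $v_k$ with $\|v_k-g_k\|\le\sigma\|g_k\|$, such that Algorithm 2.1 converges to a nonstationary point.*

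***Proof.*** It suffices to treat $n=2$, since the squares of any further variables can be added to $f$. We construct the iterates first and the function afterwards.

*The directions.* Let $b=1-\sigma$ and let $R$ be as in (4.2), so that $(R-1)^2/R=\kappa^2$. For $j\ge1$, define $R_j>R$ and $h_j>0$ by

$$\frac{(R_j-1)^2}{R_j}=\kappa^2\Big(1+\frac1j\Big),\qquad R_j=R(1+h_j).$$

The derivative of $\log((R-1)^2/R)$ with respect to $\log R$ is $(R+1)/(R-1)=1/\sigma$. Hence $h_j$ is a smooth function of $1/j\in[0,1]$, and

$$h_j=\sigma/j+O(j^{-2}),\qquad h_j-h_{j+1}=O(j^{-2}).$$

Prescribe $g_0=v_0=b/(1-i\kappa)$ and

$$g_{2j-1}=1,\quad v_{2j-1}=b,\qquad g_{2j}=1+h_j,\quad v_{2j}=(1+\sigma)g_{2j}=bR_j.$$

These vectors satisfy the error bound. Every denominator in (4.1) equals $\kappa$, and we obtain

$$\tau_{2j-1}=(-1)^{j-1}j,\qquad \tau_{2j}=(-1)^{j-1}j\,(R_j-1)/\kappa.$$

Note that $(R_j-1)/\kappa\to\sqrt R$.

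*The iterates.* Take the full trial steps $s_k=\gamma_kd_k=-v_k(1+i\tau_k)/(1+\tau_k^2)$. All have negative real part, and

$$\operatorname{Re}s_k=-bj^{-2}+O(j^{-3})\qquad\text{for }k=2j-1,\,2j.$$

The numbers $(-1)^j\operatorname{Im}s_{2j-1}$ and $(-1)^j\operatorname{Im}s_{2j}$ are smooth functions of $1/j$, with leading terms $b/j$ and $b\sqrt R/j$ respectively. Hence $\sum_ks_k$ converges.

Put $x_k=-\sum_{l\ge k}s_l$. These points tend to $0$, and their real parts are positive and strictly decreasing. Summing the series gives, with errors $O(j^{-2})$,

$$x_{2j-1}\approx\frac{2b}{j}-i(-1)^j\frac{b(\sqrt R+1)}{2j},\qquad x_{2j}\approx\frac{2b}{j}-i(-1)^j\frac{b(\sqrt R-1)}{2j}.$$

Thus $|\operatorname{Im}x_k|/\operatorname{Re}x_k$ tends to $(\sqrt R+1)/4$ for odd $k$, and to $(\sqrt R-1)/4$ for even $k$.

*The function.* Put $u_j=\operatorname{Re}x_{2j}$. Define $W$ on $[0,\infty)$ by $W(0)=W'(0)=0$ and $W'(u_j)=h_j$, with $W'$ affine between consecutive nodes and constant beyond $u_1$. Since $u_j-u_{j+1}\sim2bj^{-2}$, the function $W'$ is Lipschitz continuous. Also $W'(u)/u\to\sigma/(2b)$ as $u\downarrow0$, so

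$$W(u_j)\sim\sigma bj^{-2}.$$

Choose a smooth compactly supported $\psi\ge0$ that equals $1$ near $\pm(\sqrt R-1)/4$ and $0$ near $\pm(\sqrt R+1)/4$. Set

$$f_1(u+iz)=\begin{cases}u+W(u)\psi(z/u),&u>0,\\ u,&u\le0.\end{cases}$$

We have $W=O(u^2)$ and $W'=O(u)$, and $W''$ is essentially bounded. The derivatives of $\psi(z/u)$ of orders one and two are $O(u^{-1})$ and $O(u^{-2})$. Therefore $f_1$ has a globally Lipschitz gradient, and $\nabla f_1(0)=1$.

For large $k$ we have $\nabla f_1(x_k)=g_k$. Moreover,

$$f_1(x_{2j-1})-f_1(x_{2j})\sim b(1-\sigma)j^{-2}\sim\|s_{2j-1}\|^2,$$

$$f_1(x_{2j})-f_1(x_{2j+1})\sim b(1+\sigma)j^{-2}\sim\|s_{2j}\|^2.$$

Since $\delta<1$, there is $K$ such that, for $k\ge K$, the gradient at $x_k$ is the prescribed one and the full step satisfies (2.4).

The points $x_0,\dots,x_{K-1}$ are distinct and lie outside the compact set $\{0\}\cup\{x_k:k\ge K\}$. Add to $f_1$ smooth functions supported in small disjoint discs around these points, so that the sum $f$ satisfies $\nabla f(x_k)=g_k$ and $f(x_k)=f(x_{k+1})+\|s_k\|^2$ for $k<K$. Finally, add a smooth function that vanishes on a large disc containing all the iterates and equals $\|x\|^2$ far away.

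The resulting function is coercive and has a globally Lipschitz gradient. Every first trial step is accepted, so the algorithm generates $\{x_k\}$. Its limit $0$ is not stationary. Theorem 4.2 is proved.

Damping raises the threshold, but for $\kappa>1$ the direction no longer reduces to that of PRP. We now show that this loss is unavoidable. Say that a direction rule is of *HS–PRP type* if $d_0=-v_0$ and

$$d_k=-v_k+\beta_k^{PRP}d_{k-1}\qquad\text{whenever }v_j^Td_{j-1}=0\text{ for all }1\le j\le k.$$

This class contains HS, PRP, their untruncated three-term versions, and (1.2) with $\kappa=1$.

**Theorem 4.3.** *Let $n\ge2$ and $1/\sqrt5<\sigma<1$. Replace Step 1 of Algorithm 2.1 by any rule of HS–PRP type, and fix the line search parameters. There are a smooth coercive function with globally Lipschitz gradient, a point $x_0$, and vectors $v_k$ with $\|v_k-g_k\|\le\sigma\|g_k\|$, such that $g_k$ is the same nonzero vector for all $k\ge1$.*

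***Proof.*** Again we may take $n=2$. Fix $\sigma'\in(1/\sqrt5,\sigma)$, and put $R=(1+\sigma')/(1-\sigma')$ and $\vartheta=(\sigma-\sigma')/2$. Let $H$ and $S$ be large constants, and set

$$v_0=iS(1-\sigma')/H,\qquad v_1=S(1-\sigma').$$

For $k\ge1$, choose $v_{k+1}\perp d_k$ with $v_{k+1}^Tv_k>0$ and $\|v_{k+1}\|=S(1+(-1)^{k+1}\sigma')$. This is possible as long as $t_k>0$.

The rule then produces the PRP directions, and $v_k^Td_k=-\|v_k\|^2$, so (2.5) holds. We have $t_1=H$. For $k\ge1$, the angle between $v_k$ and $v_{k+1}$ is $\pi/2-\chi_k\le1/t_k$. Therefore

$$t_{k+1}=\frac{|\beta_{k+1}^{PRP}|\,\|d_k\|}{\|v_{k+1}\|}=\Big|R^{\pm1}\sqrt{1+t_k^2}-t_k\Big|\ge|R^{\pm1}-1|\,t_k-R,$$

where the exponents alternate. By (4.2), $(R-1)^2/R>1$. So for large $H$ all $t_k$ with $k\ge1$ are positive, and $\sum_{k\ge1}1/t_k=O(1/H)$. Fix $H$ so that this sum is at most $\vartheta$.

Put $g^*=Se^{i\vartheta}$. For $k\ge1$ we have $|\arg v_k|\le\vartheta$, and hence

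$$\|v_k-g^*\|\le S(\sigma'+2\vartheta)=\sigma\|g^*\|.$$

Let $x_0=v_0$, and take $S$ so large that $(g^*)^Tx_0=S^2(1-\sigma')H^{-1}\sin\vartheta>4E$. Define $f$ by adding two smooth nonnegative functions to $(g^*)^Tx$. The first is supported in a small disc around $x_0$ inside $\{x:(g^*)^Tx>4E\}$, and is chosen so that $\nabla f(x_0)=v_0$ and $f(x_0)\ge\delta\|v_0\|^2$. The second vanishes for $\|x\|\le\|x_0\|+2S\vartheta+1$ and equals $\|x\|^2$ far away.

The first trial step satisfies (2.4), so $x_1=0$ and $f(x_1)=0$. For $k\ge1$, (2.2) gives $f(x_k)\le4E$, and (2.5) gives $\|x_k\|\le2S\vartheta$. Thus $x_k$ lies outside the supports of both added functions, and $g_k=g^*$. Theorem 4.3 is proved.

**5. Application to nonsmooth convex optimization.** Let $F:R^n\to R$ be convex, with minimum value $F^*$ and a nonempty bounded set $X^*$ of minimizers. Following [21], we apply the algorithm to the Moreau–Yosida regularization

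$$f(x)=\min_z\Big\{F(z)+\frac1{2\lambda}\|z-x\|^2\Big\},\qquad\lambda>0. \tag{5.1}$$

This function is convex and has the same minimizers and minimum value as $F$, so its level sets are bounded. If $P(x)$ is the minimizer in (5.1), then $g(x)=(x-P(x))/\lambda\in\partial F(P(x))$, and $g$ is Lipschitz continuous with constant $1/\lambda$.

Given an approximation $z_k$ of $P(x_k)$, put

$$v_k=\frac{x_k-z_k}{\lambda},\qquad e_k=F(z_k)+\frac1{2\lambda}\|z_k-x_k\|^2-f(x_k).$$

By [7, Lemma 3.1],

$$\|v_k-g_k\|\le\sqrt{2e_k/\lambda}. \tag{5.2}$$

The function values in the line search are still computed to the accuracies required in (2.1). The second condition below is a relative stopping test of the kind used for proximal methods by Solodov and Svaiter [18].

***Corollary* 5.1.** *Apply Algorithm 2.1 to (5.1) with these $v_k$. Then $\operatorname{dist}(x_k,X^*)\to0$ under either of the following conditions:*

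(a) $e_k\to0$;

(b) $e_k\le\dfrac{\sigma^2}{2\lambda}\|x_k-z_k\|^2$ *for all $k$, where $0\le\sigma<\sigma_\kappa$.*

*Suppose that* (b) *holds, that $\epsilon_k=O(\theta^k)$ with $\theta\in(0,1)$, and that $F(z)-F^*\ge\frac{\mu_0}2\operatorname{dist}(z,X^*)^2$ near $X^*$ for some $\mu_0>0$. Then $x_k$ converges R-linearly to a point of $X^*$.*

***Proof.*** In case (a), (5.2) gives (1.3) with $\sigma=0$ and $\nu_k\to0$. In case (b), it gives $\|v_k-g_k\|\le\sigma\|v_k\|$. By Theorem 2.1 and Remark 3.1, $g_k\to0$ in both cases. The iterates are bounded and $f$ is convex, so $\operatorname{dist}(x_k,X^*)\to0$.

The points $P_k=P(x_k)=x_k-\lambda g_k$ also approach $X^*$. For large $k$, the subgradient inequality and quadratic growth give

$$F(P_k)-F^*\le\|g_k\|\operatorname{dist}(P_k,X^*)\le\|g_k\|\sqrt{2(F(P_k)-F^*)/\mu_0}.$$

Hence

$$0\le f(x_k)-F^*=F(P_k)-F^*+\frac\lambda2\|g_k\|^2\le\Big(\frac2{\mu_0}+\frac\lambda2\Big)\|g_k\|^2.$$

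This is (3.4), so Theorem 3.1 and Remark 3.1 apply. Corollary 5.1 is proved.

**6. Conclusions.** Zhou's global and R-linear convergence theorems remain true under every relative gradient error bound $\sigma<1/\sqrt5$. For $n\ge2$ and $\delta<1$, global convergence is guaranteed if and only if $\sigma<1/\sqrt5$. For $\delta\ge1$, only the boundary value is left undecided. With the same line search no rule of HS–PRP type has a larger threshold, while damping raises it to $\kappa/\sqrt{\kappa^2+4}$. Our counterexamples use systematically alternating errors, and it remains open whether independent random errors admit a larger threshold.
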